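# A Short Proof for Maximization of Minimum Expected Weighted Hamming Distance between Set Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

*Finding diverse solutions* in the max-min sense asks for $k$ feasible sets whose nearest pair is as far apart as possible. Matsuoka and Ito (2024) studied this problem under the assumption of a $\mu$-approximation oracle for maximizing weighted sums of weighted Hamming distances. They proved that every pair of sets output by their algorithm has *expected* distance at least $(\mu/2)\Psi-\delta$, where $\Psi$ is the optimal value and $\delta>0$ is a parameter. Their proof combines a regret bound, the minimax theorem, and a ball-packing argument. We prove the same theorem, for the same algorithm and parameters, from the triangle inequality and one telescoping product. The proof allows $\Psi$ to be replaced by the diameter of the feasible family, which is at least $\Psi$. We also show that $k-1$ calls to the same oracle, followed by a random permutation, attain the bound on expected distances without the loss $\delta$.

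**Keywords:** Diverse solutions; Hamming distance; Diameter; Multiplicative weight update

## 1. Introduction

An optimization model seldom records everything its user cares about, so a list of substantially different solutions can be more useful than a single one. The feasible family is typically too large to enumerate, and the list has to be built through an optimization subroutine. Matsuoka and Ito (2024) gave such a construction for the max-min objective, based on *multiplicative weight update* (MWU). The subject of this paper is the proof of their main theorem.

We first fix notation. Let $V$ be a finite set, $\mathcal S\subseteq 2^V$ a nonempty family, and $w\colon V\to\mathbb R_{\ge0}$ a weight function. The *weighted Hamming distance* $d_w(X,Y):=\sum_{v\in X\triangle Y}w(v)$ satisfies the triangle inequality, because $X\triangle Z\subseteq(X\triangle Y)\cup(Y\triangle Z)$. Put $W:=\max_{v\in V}w(v)$ and $M:=|V|W$. We take $W>0$, since otherwise all distances vanish. Logarithms are natural.

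**Problem 1** *For an integer $k\ge2$ and an implicitly given family $\mathcal S$, choose $S_1,\dots,S_k\in\mathcal S$, with repetition allowed, so as to maximize $\min_{1\le i<j\le k}d_w(S_i,S_j)$.*

Write $\Psi$ for the optimal value and $D:=\max_{A,B\in\mathcal S}d_w(A,B)$ for the *diameter* of $\mathcal S$. Then $\Psi\le D\le M$.

Throughout the paper, we use the assumptions of Matsuoka and Ito (2024). One member of $\mathcal S$ is available to start from, and so is a *$\mu$-approximation oracle*, where $\mu\in[0,1]$. A query to this oracle consists of $X_1,\dots,X_m\in\mathcal S$ with $m\le k$ and a probability vector $\boldsymbol\gamma\in\mathbb R^m$. In time $\theta$, the oracle answers with a set $S\in\mathcal S$ such that
$$\sum_{j=1}^m\gamma_jd_w(S,X_j)\ \ge\ \mu\max_{S'\in\mathcal S}\sum_{j=1}^m\gamma_jd_w(S',X_j).$$

Under these assumptions, the contributions are the following.

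- We give a short, self-contained proof of Theorem 1 of Matsuoka and Ito (2024). For their algorithm, with their parameters, it yields the stronger form
$$\min_{1\le i<j\le k}\mathbb E\,d_w(S_i,S_j)\ \ge\ \frac\mu2D-\delta\ \ge\ \frac\mu2\Psi-\delta .$$
- We show that MWU can be dropped if one is free to change the algorithm. A randomly permuted greedy sequence satisfies these inequalities with $\delta=0$ and needs only $k-1$ oracle calls.

### 1.1. Guarantee Categories

For a randomized algorithm, two kinds of max-min guarantee should be distinguished.

**Minimum of expectations** A lower bound on $\min_{i<j}\mathbb E\,d_w(S_i,S_j)$.

**Realized minimum** A lower bound on $\min_{i<j}d_w(S_i,S_j)$, in expectation or with high probability.

The theorem of Matsuoka and Ito (2024) and both theorems below are of the first kind.

### 1.2. Why the Proof Becomes Shorter

The original proof passes through the quantity $\max_{S\in\mathcal S}\min_{i<l}d_w(S,S_i)$, which measures how far a single set can be from *all* previously chosen sets. It bounds this quantity from below by placing disjoint balls around an optimal solution and finding an unoccupied one (Lemmas 3 and 5 there). It then connects the quantity to the algorithm through the minimax theorem on the convex hull of $\mathcal S$ and a regret bound (Lemmas 2 and 4 there).

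The oracle, however, only looks for a set that is far from the previous sets *on average*. One of the two ends of a diameter always has this property. This observation replaces the packing, the counting, and the minimax step, and no optimal solution of Problem 1 enters the argument. What remains is to follow one coordinate of the algorithm's probability vector and to note that it cannot exceed one.

### 1.3. Related Works

The closest work is Matsuoka and Ito (2024), to whom the problem setting and Algorithms 1 and 2 are due. Theirs is the only earlier proof of the theorem known to us. Its packing step comes from Ravi et al. (1994).

The individual tools used here are classical. The half-diameter inequality behind Lemma 2 is folklore in metric geometry, where it gives the usual lower bound on the rendezvous value of Gross (1964). Following one normalized weight is the point-mass case of the relative entropy analysis of MWU by Freund and Schapire (1999); see also Arora et al. (2012). The estimate $\log(1-y)\ge-y-y^2$ is standard for this update rule (e.g., Cesa-Bianchi et al. (2007)). Our contribution is to see that these tools suffice once the diameter is taken as the benchmark.

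For max-sum problems, the greedy rule used in Section 2.3 is well known. Ravi et al. (1994) and Birnbaum and Goldman (2006) analyzed it for explicit point sets, and Gao et al. (2022) applied it to implicit solution spaces. Hanaka et al. (2022) obtain max-sum solutions by sampling $k$ sets from one distribution. Such sampling equalizes the expected distances of all pairs, as our random permutation does. For the realized minimum, Goswami et al. (2026) gave a randomized $1/6$-approximation for matroid bases with unweighted distance.

### 1.4. Organization

Section 2 recalls the algorithm, proves the theorem, and gives the variant without MWU. Section 3 examines the diameter bound on a small example. Section 4 concludes.

## 2. Algorithm

Algorithms 1 and 2 are those of Matsuoka and Ito (2024), written with normalized weights. The original keeps weights $\beta_j^{(1)}=1$ and $\beta_j^{(t+1)}=\beta_j^{(t)}(1-y_j^{(t)})$, and sets $\gamma_j^{(t)}=\beta_j^{(t)}/\sum_h\beta_h^{(t)}$. This gives exactly the update below. We also compute $\boldsymbol\gamma^{(T+1)}$, which has no effect on the output.

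---

**Algorithm 1** Main procedure (Matsuoka and Ito, 2024)

1. Let $S_1$ be any member of $\mathcal S$.
2. For $l=2,\dots,k$, obtain $S_l$ from Algorithm 2.
3. Return $S_1,\dots,S_k$.

---

**Algorithm 2** Choice of $S_l$, given $S_1,\dots,S_{l-1}$ and $\delta>0$

1. Set $T:=\max\left\{\left\lceil \frac{4M^2\log(l-1)}{\delta^2}\right\rceil,1\right\}$, $\ \eta:=\min\left\{\frac12,\frac{\delta}{2M}\right\}$, and $\gamma^{(1)}_j:=\frac1{l-1}$ for $1\le j<l$.
2. For $t=1,\dots,T$, let $S^{(t)}$ be the oracle's answer to $(S_1,\dots,S_{l-1};\boldsymbol\gamma^{(t)})$, and for $1\le j<l$ set
$$y_j^{(t)}:=\frac{\eta}{M}\,d_w(S^{(t)},S_j),\qquad \gamma_j^{(t+1)}:=\gamma_j^{(t)}\cdot\frac{1-y_j^{(t)}}{1-\sum_{h<l}\gamma_h^{(t)}y_h^{(t)}}.$$
3. Return $S_l:=S^{(\tau)}$ for a uniformly random $\tau\in\{1,\dots,T\}$.

---

Since $0\le y_j^{(t)}\le\eta\le1/2$, each $\boldsymbol\gamma^{(t)}$ is a probability vector with positive entries.

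### 2.1. Approximation Performance in Expectation

**Theorem 1** *With a $\mu$-approximation oracle and any $\delta>0$, the output of Algorithm 1 satisfies*
$$\min_{1\le i<j\le k}\mathbb E\,d_w(S_i,S_j)\ \ge\ \frac\mu2D-\delta\ \ge\ \frac\mu2\Psi-\delta,$$
*where the expectation is over the random choices of the algorithm.*

The proof uses one lemma.

**Lemma 2** *The oracle's answer $S$ to any query $(X_1,\dots,X_m;\boldsymbol\gamma)$ satisfies $\sum_j\gamma_jd_w(S,X_j)\ge\mu D/2$.*

**Proof** Take $A,B\in\mathcal S$ with $d_w(A,B)=D$. By the triangle inequality,
$$\sum_j\gamma_jd_w(A,X_j)+\sum_j\gamma_jd_w(B,X_j)\ \ge\ D .$$
One of the two sums is therefore at least $D/2$, and the oracle attains at least $\mu$ times that sum. ■

We now prove Theorem 1.

**Proof** If $\delta\ge M$, the claimed lower bounds are negative. So assume $\delta<M$, and fix $1\le i<l\le k$. In the call of Algorithm 2 that chooses $S_l$, we have $\eta=\delta/(2M)$ and $\log(l-1)\le\eta^2T$.

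Put $a:=\frac\eta M\cdot\frac{\mu D}2$. Lemma 2 says that $\sum_h\gamma_h^{(t)}y_h^{(t)}\ge a$ in every round. For $0\le y\le1/2$ we have $e^{-y-y^2}\le1-y\le e^{-y}$. (The left inequality holds because $\log(1-y)+y+y^2$ vanishes at $0$ and has derivative $y(1-2y)/(1-y)\ge0$.) Hence
$$\frac{\gamma_i^{(t+1)}}{\gamma_i^{(t)}}\ \ge\ \frac{1-y_i^{(t)}}{1-a}\ \ge\ \exp\left(a-y_i^{(t)}-\eta^2\right).$$
Multiply over $t=1,\dots,T$. The left side telescopes to $(l-1)\gamma_i^{(T+1)}\le l-1\le e^{\eta^2T}$. Taking logarithms gives $\frac1T\sum_ty_i^{(t)}\ge a-2\eta^2$, and multiplying by $M/\eta$ gives
$$\frac1T\sum_{t=1}^Td_w(S^{(t)},S_i)\ \ge\ \frac\mu2D-2\eta M\ =\ \frac\mu2D-\delta .$$
The left side is the conditional expectation of $d_w(S_l,S_i)$, given everything that precedes the draw of $\tau$. Taking expectations and using $D\ge\Psi$ completes the proof. ■

### 2.2. Time Complexity

The running time is that of the original algorithm. Algorithm 2 is called $k-1$ times. Each call has $\mathrm O(1+M^2\log k/\delta^2)$ rounds, and each round costs $\mathrm O(\theta+|V|k)$. In the nontrivial range $\delta\le M$, the total is
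$$\mathrm O\left(\frac{|V|^2W^2k\log k}{\delta^2}\,(\theta+|V|k)\right).$$

### 2.3. Variant: An Algorithm without Weight Updates

In Algorithm 2, MWU turns a bound on an average of distances into a bound on each expected distance. If the algorithm may be changed, a random permutation does the same job.

---

**Algorithm 3** Greedy sequence in random order

1. Let $X_1$ be any member of $\mathcal S$.
2. For $l=2,\dots,k$, let $X_l$ be the oracle's answer to $X_1,\dots,X_{l-1}$ with the uniform probability vector.
3. Draw a uniformly random permutation $\pi$ of $\{1,\dots,k\}$, and return $S_i:=X_{\pi(i)}$ for $i=1,\dots,k$.

---

**Theorem 3** *Algorithm 3 makes $k-1$ calls to the $\mu$-approximation oracle, and its output satisfies*
$$\min_{1\le i<j\le k}\mathbb E\,d_w(S_i,S_j)\ \ge\ \frac\mu2D\ \ge\ \frac\mu2\Psi .$$

**Proof** For $i\ne j$, the pair $\{\pi(i),\pi(j)\}$ is uniform among the $\binom k2$ pairs of indices. By Lemma 2,
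$$\mathbb E\,d_w(S_i,S_j)=\binom k2^{-1}\sum_{l=2}^k\sum_{h<l}d_w(X_l,X_h)\ \ge\ \binom k2^{-1}\sum_{l=2}^k(l-1)\frac{\mu D}2=\frac{\mu D}2 .$$
■

## 3. Tightness of the Diameter Bound

For an exact oracle ($\mu=1$), the coefficient $1/2$ of $D$ in Theorems 1 and 3 cannot be replaced by a larger constant independent of $k$.

**Proposition 4** *Let $V=\{v\}$, $w(v)=1$, and $\mathcal S=\{\emptyset,V\}$, so that $D=1$. Any random sets $S_1,\dots,S_k\in\mathcal S$ satisfy*
$$\min_{1\le i<j\le k}\mathbb E\,d_w(S_i,S_j)\le\frac{k}{2(k-1)} .$$

**Proof** If exactly $s$ of the sets equal $V$, the pairwise distances sum to $s(k-s)\le k^2/4$. Take expectations and divide by $\binom k2$. ■

The proposition concerns the coefficient of $D$ only, and we make no claim that the coefficient of $\Psi$ is best possible.

The same example separates the two proofs. Once both members of $\mathcal S$ have been chosen, $\max_S\min_{i<l}d_w(S,S_i)=0$. An argument through this quantity then gives no positive bound, whereas Theorem 1 still gives $\mu/2-\delta$.

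## 4. Concluding Remarks

We derived the theorem of Matsuoka and Ito (2024) from the fact that every oracle answer has average distance at least $\mu D/2$ from the queried sets. One telescoping product carries this fact over to their algorithm, and a random permutation carries it over to the greedy algorithm.

Neither argument bounds the realized minimum. In the example of Section 3 with $k\ge3$, two output sets always coincide, although all expected distances can be positive. Matsuoka and Ito (2024) suggested bounding $\mathbb E\min_{i<j}d_w(S_i,S_j)$ as future work, and that question is not addressed here.
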